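# Which moments of the inverse participation ratio are universal on random regular graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$th moment of the inverse participation ratio (IPR), averaged over the nonconstant Laplacian eigenvectors and over all $z$-regular graphs on $n$ labelled vertices, for fixed integers $z\ge3$ and $k\ge1$. We prove that it tends to the value $3^k$ of a random unit vector if and only if $k\le\tau_z$. Here $\tau_z=z/2+O(\sqrt z)$ is the least excess of edges over vertices in a subgraph that binds a localized state. When $z-1$ is not a perfect square, and degenerate eigenvectors are chosen to maximize the moment, we find the leading asymptotics of all higher moments. With this choice, the mean variance of the IPR on cubic graphs tends to $0.5585\ldots$ rather than to zero. We also prove a dichotomy in any fixed compact interval inside the band. Outside an event of arbitrarily small polynomial probability, every eigenvector orthogonal to those of bounded support is delocalized and has IPR $3+o(1)$.

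## 1. Introduction

Random regular graphs are a standard model of quantum chaos, and their eigenvectors are expected to resemble random points on a sphere. A common test is the inverse participation ratio of a unit vector,
$$\mathrm{IPR}(x)=n\sum_v x_v^4 .$$
It is close to $3$ for a random vector and of order $n$ for a localized one. In numerical work, its moments are averaged first over the modes of a graph and then over many graphs.

Clark and Del Maestro [1] compared these averages with integrals over the sphere, which give mean $3-6/(n+1)$ and variance asymptotic to $24/n$. The mean agreed well. For cubic graphs the variance was larger and erratic. They traced this to eigenvectors supported on two vertices, and proposed using the deviation from the spherical value to judge whether a sample of graphs is representative.

The eigenvectors of a *typical* graph of fixed degree are now well understood. They are completely delocalized, by the local laws of Bauerschmidt, Huang and Yau [2] and Huang and Yau [3]. Backhausz and Szegedy [4] showed that they are locally Gaussian, with a possible loss of variance, and He, Huang and Yau [5] excluded that loss at the spectral edge. He, Huang and Wang [6] proved that, with probability $1-O(n^{-b})$ for some $b>0$, all eigenvectors in a fixed bulk interval have IPR $3+o(1)$. See [7] for independent related work.

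These results discard a polynomially small fraction of the graphs. They do not determine ensemble moments, because one localized mode contributes order $n^{k-1}$ to the $k$th moment of its graph. Some exceptional graphs are known. Localized eigenvectors occur with probability $\Omega(n^{2-z})$ [2], and the small subgraphs that Friedman [8] calls tangles produce eigenvalues outside the band.

We ask what an exhaustive sample would show: **averaged over all graphs, which moments of the IPR take their spherical values?** We prove that exactly the first $\tau_z$ do, where $\tau_z=1,2,3,3,4$ for $z=3,4,5,6,7$. The cubic anomaly of [1] therefore belongs to the ensemble and is not a sampling error. We also show that the bound $n^{2-z}$ of [2] is sharp inside the band, and we find its constant.

The main idea is to repair an exceptional graph by switching a bounded number of edges. The local law holds for the repaired graph, and it reduces any failure of delocalization to a bound state or resonance of a finite subgraph.

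Section 2 studies the bound states of finite subgraphs. Section 3 states the results and Section 4 proves them. Section 5 compares them with the numerics of [1]. The appendices treat the delocalized modes and evaluate the constants.

## 2. The Graph Laplacian Near a Defect

Fix $z\ge3$ and put $q=z-1$. The Laplacian of a $z$-regular graph is $L=z-A$, and we label its eigenvectors by the eigenvalue $\lambda$ of the adjacency matrix $A$. The *band* is $[-2\sqrt q,2\sqrt q]$. For $\operatorname{Im}w>0$ define $\zeta=\zeta(w)$ by
$$w=q\zeta+\zeta^{-1},\qquad |\zeta|<q^{-1/2},$$
and extend it continuously to the real axis. On the band $|\zeta|=q^{-1/2}$, and in its interior $\zeta$ is not real. Outside the band $\zeta$ is real and $|\zeta|<q^{-1/2}$.

### 2.1. Bound states

The *excess* $\chi$ of a finite graph is its number of edges minus its number of vertices. A *defect* is a finite connected simple graph $H$ with all degrees between $2$ and $z$. Every nonempty proper subgraph of a defect has smaller excess.

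Let $B_H$ be the non-backtracking matrix of $H$ and $\rho(H)$ its spectral radius. A cycle has $\rho=1$. If $\chi(H)\ge1$, then $B_H$ is irreducible and $\rho(H)>1$.

The *tree extension* $\widehat H$ is obtained by attaching infinite trees to $H$ so that every degree becomes $z$. For $v\notin H$, let $v^-$ be the neighbour of $v$ closer to $H$. A *bound state* is a real unit eigenvector in $\ell^2(\widehat H)$. A real solution of $A\phi=\lambda\phi$ on $\widehat H$ is *outgoing* if
$$\phi(v)=\zeta(\lambda)\,\phi(v^-)\qquad(v\notin H).\tag{1}$$
By restriction to $H$, a nonzero outgoing solution gives a null vector of
$$\Delta_H(\zeta)=1-\zeta A_H+\zeta^2(D_H-1),$$
where $D_H$ is the degree matrix. The Ihara–Bass formula [9] states that
$$\det(1-\zeta B_H)=(1-\zeta^2)^{\chi(H)}\det\Delta_H(\zeta).\tag{2}$$
The resulting link between $\rho(H)$ and eigenvalues outside the band is well known [8, 10]. We need it in the following form.

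**Lemma 1.**

(a) *If $\widehat H$ has a nonzero outgoing solution, then $\rho(H)\ge|\zeta|^{-1}\ge\sqrt q$.*

(b) *Bound states are outgoing, and those with $\lambda$ in the band are supported on $H$. There is a bound state outside the band if and only if $\rho(H)>\sqrt q$.*

(c) *Suppose an eigenvector of a $z$-regular graph has finite support of size $s$. Then $s\ge2$, and the edges meeting the support form a graph of minimum degree at least $2$ and excess at least $s(z-2)/2$.*

*Proof.* Part (a) follows from (2).

For (b), fix $v\notin H$. Let $s_j$ be the sum of $\phi$ over the $q^j$ descendants of $v$ at depth $j$, and put $s_{-1}=\phi(v^-)/q$. Then $\lambda s_j=s_{j+1}+qs_{j-1}$, and $q^{-j/2}s_j\to0$ by Cauchy–Schwarz. The characteristic roots are $q\zeta$ and $\zeta^{-1}$. In the band both have modulus $\sqrt q$, so every $s_j$ vanishes. Outside the band $s_j=q\zeta s_{j-1}$, which gives (1), and then $\rho(H)>\sqrt q$ by (a). Conversely, if $\rho(H)>\sqrt q$, a null vector of $\Delta_H(1/\rho)$ extends by (1) to a square-summable eigenvector.

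For (c), a vertex outside the support cannot have exactly one neighbour in it. So $s\ge2$, and the graph in question has $s$ vertices of degree $z$ and all other degrees at least $2$. Its excess is $\sum_v(d_v-2)/2$. ∎

If $s=2$ in (c), the two vertices have the same neighbours apart from each other. We call them *twins*. The eigenvector has entries $\pm1/\sqrt2$. Nonadjacent twins give a copy of $K_{2,z}$ and $\lambda=0$, while adjacent twins give a copy of $K_{1,1,q}$ and $\lambda=-1$. Both graphs have excess $z-2$.

### 2.2. The binding threshold

Define
$$\tau=\tau_z=\min\{\chi(H): H\text{ a defect},\ \rho(H)>\sqrt q\}.\tag{3}$$
This is a version for simple graphs of Friedman's fundamental order [8]. We estimate it with an analogue of Stanley's bound for the adjacency matrix [11].

**Lemma 2.** *Every defect satisfies $\rho(\rho+1)\le2(\chi+1)$. A bipartite defect satisfies $\rho^2\le\chi+1$.*

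*Proof.* We may assume $\chi\ge1$. Put $t=1/\rho$, and choose a real null vector $f$ of $\Delta_H(t)$ with $f_o=1=\max|f|$. Let $h_v=t^{d(o,v)}$, and let $Y$ be a breadth-first spanning tree rooted at $o$. Direct substitution gives $\Delta_Y(t)h=(1-t^2)\delta_o$. Hence $\langle f,\Delta_H(t)h\rangle=0$ becomes
$$1-t^2=\sum_{uv\notin Y}\big[f_u(th_v-t^2h_u)+f_v(th_u-t^2h_v)\big].$$
The sum runs over $\chi+1$ edges, none of which meets $o$. An edge within level $j\ge1$ contributes at most $2t^{j+1}(1-t)\le2t^2(1-t)$. An edge between levels $j\ge1$ and $j+1$ contributes at most $t^{j+1}(1-t^2)\le t^2(1-t^2)\le2t^2(1-t)$. Only the second kind occurs in a bipartite graph. Both bounds follow. ∎

**Lemma 3.**

(a) $\lfloor(q+\sqrt q)/2\rfloor\le\tau\le\min\{z-2,\ (q+3\sqrt q)/2\}$.

(b) *If $\chi(H)<\tau$, then $\widehat H$ has no bound state. If $\chi(H)=\tau$, it has finitely many eigenvalues, all simple, and any bound state in the band is a twin vector.*

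(c) *If $\rho(H)\ge\sqrt q$, then $\chi(H)\ge\max(1,\tau-1)$. If also $q$ is not a square, then $\chi(H)\ge\tau$, with equality for only finitely many $H$.*

*Proof.* (a) The lower bound follows from Lemma 2. The graph $K_{1,1,q}$ has $\rho>\sqrt q$ by (B.1) below. With $m=\lfloor\sqrt q\rfloor$, the clique $K_{m+3}$ has $\rho=m+1$ and excess $m(m+3)/2$.

(b) The first claim follows from Lemma 1 and $\tau\le z-2$. Let $\chi(H)=\tau$. Each eigenvalue gives a root of the nonzero polynomial $\det\Delta_H$, so there are finitely many. In the band, Lemma 1(c) forces $s=2$. Two independent such vectors with the same eigenvalue would have a combination with larger support, which is impossible.

Suppose an eigenvalue outside the band is multiple. Then one of its eigenvectors vanishes at a vertex $v\in H$, so $\widehat H-v$ has adjacency norm greater than $2\sqrt q$. Each component of $\widehat H-v$ is a subgraph of the regular tree or of some $\widehat{H'}$ with $H'\subsetneq H$. But $\widehat{H'}$ differs from a forest in finitely many edges and has no bound state, so its norm is at most $2\sqrt q$. This is a contradiction.

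(c) Clearly $\chi(H)\ge1$. If $q=m^2$, join a new vertex to two vertices of $K_{m+2}$. This raises $\rho$ above $m$, so $\tau\le m(m+1)/2$. Lemma 2 gives $\chi(H)+1\ge m(m+1)/2$.

Let $q$ be a nonsquare. If $\rho(H)=\sqrt q$, then $-\sqrt q$ is also an eigenvalue of the integer matrix $B_H$. By Perron–Frobenius, $B_H$ has even period, so $H$ is bipartite. Lemma 2 gives $\chi(H)\ge z-2\ge\tau$.

Finally, suppose infinitely many defects of excess $\tau$ have $\rho\ge\sqrt q$. They are subdivisions of finitely many multigraphs. Choose a sequence subdividing one multigraph, with each edge length $\ell_e$ constant or tending to infinity. The condition $\rho\ge\sqrt q$ says that the non-backtracking matrix of the multigraph, with weights $q^{-\ell_e/2}$, has spectral radius at least $1$. By continuity, this remains true after deleting the edges whose lengths diverge. We obtain a defect with $\rho\ge\sqrt q$ and $\chi<\tau$, a contradiction. ∎

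## 3. The Inverse Participation Ratio

Let $G$ be uniform among simple $z$-regular graphs on $n$ labelled vertices, with $nz$ even and $n\to\infty$. Angle brackets denote the average over $G$. Let $\wp$ be the constant unit vector, and let $\mathcal E$ be a real orthonormal eigenbasis of $\wp^\perp$. The $k$th moment is
$$m_k=\frac1{n-1}\sum_{x\in\mathcal E}\mathrm{IPR}(x)^k .$$
It depends on $\mathcal E$ only if $G$ has a multiple eigenvalue.

For a defect with $e(H)$ edges, degrees $d_v$ and excess at most $\tau$, put
$$\omega(H)=\frac{1}{|\mathrm{Aut}\,H|\,z^{e(H)}}\prod_{v\in H}\frac{z!}{(z-d_v)!},\qquad \Phi_k(H)=\sum_\phi\|\phi\|_4^{4k}.\tag{4}$$
The sum is over the bound states of $\widehat H$, up to sign. We use the same formula for $\omega$ at any excess. When $q$ is not a square, Lemmas 1 and 3 show that the sum over isomorphism classes
$$C_{z,k}=\sum_{\chi(H)=\tau}\omega(H)\Phi_k(H)$$
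is positive and has finitely many nonzero terms.

**Theorem 4.** *Fix integers $z\ge3$ and $k\ge1$.*

(i) *For every choice of eigenbases, $\langle m_k\rangle\to3^k$ if $k\le\tau_z$, whereas*
$$\liminf_{n\to\infty}\ n^{\tau_z+1-k}\big(\langle m_k\rangle-3^k\big)>0\qquad\text{if }k>\tau_z .$$

(ii) *If $z-1$ is not a square and $\mathcal E$ is chosen to maximize $m_k$, then*
$$\langle m_k\rangle=3^k+o(1)+\big(C_{z,k}+o(1)\big)\,n^{k-1-\tau_z}.$$
*The same holds for any choice of $\mathcal E$ that contains the twin vector whenever $G$ has exactly one pair of twins.*

**Corollary 5.** *For $z\ge4$ the mean variance $\langle m_2-m_1^2\rangle$ tends to zero. For $z=3$, with eigenbases as in Theorem 4(ii),*
$$\lim_{n\to\infty}\langle m_2-m_1^2\rangle=\frac59+\frac43\beta_1^2+\frac{16}3\beta_2^2=0.5585\ldots,$$
*where $\beta_1\approx0.04700$ and $\beta_2\approx0.00058$ are algebraic numbers given in Appendix B.*

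Inside the band, the same method describes the eigenvectors to every polynomial order in probability. Put $\eta_0=(\log n)^{301}/n$.

**Theorem 6.** *Fix $z\ge3$, $D\ge z$ and a compact interval $I\subset(-2\sqrt q,2\sqrt q)$. There are $M,c>0$ such that the following holds with probability $1-O(n^{-D})$. Every real unit eigenvector with $\lambda\in I$ that is orthogonal to all eigenvectors supported on at most $M$ vertices satisfies*
$$\|x\|_\infty^2\le M\eta_0,\qquad|\mathrm{IPR}(x)-3|\le n^{-c}.\tag{5}$$
*If $I\supset[-1,0]$, the probability that some real unit eigenvector with $\lambda\in I$ violates (5) is $(\pi_z+o(1))\,n^{2-z}$, where*
$$\pi_z=\tfrac12(2z-1)\,(z-1)!\,(1-1/z)^{z-1}.$$

## 4. Analysis of the IPR on Exceptional Graphs

Fix a sufficiently small $\mathfrak c=\mathfrak c(z)>0$, and let $R=(\mathfrak c/4)\log_qn$. Let $\overline\Omega$ be the set of $z$-regular graphs in which every ball of radius $R$ has at most one cycle, and all but $n^{\mathfrak c}$ of these balls are trees.

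We use two known results. The first is the local law [3, Theorem 4.2], in the form stated in [12, Theorem 3.6]. The second is eigenvalue rigidity [13, Theorem 1.1 and the remarks following it].

**Theorem 7** ([3, 13]). *There is $b\in(0,1/10)$ such that, for every $D$, all but a fraction $O(n^{-D})$ of the graphs in $\overline\Omega$ have the following properties.*

(L1) *Let $w=\lambda+i\eta$ with $|\lambda|\le z$ and $\eta_0\le\eta\le1$. For all $u,v$, the entry $(w-A)^{-1}_{uv}$ is within $1/\log n$ of the corresponding entry for the tree extension of the $R/100$-neighbourhood of $\{u,v\}$. The error is at most $n^{-b}$ if $\eta\ge n^{-1/2}$.*

(L2) *Each eigenvalue on $\wp^\perp$ is within $n^{-1/2}$ of the corresponding quantile of the Kesten–McKay law.*

Call these graphs *good*. In a graph whose components have at most one cycle, at most two non-backtracking walks of each length join two given vertices. The usual expansion of the resolvent in such walks $\gamma$ therefore converges geometrically. For a good graph we obtain
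$$(w-A)^{-1}_{uv}=\frac{\zeta}{1-\zeta^2}\sum_{\gamma:u\to v,\ |\gamma|\le R/100}\zeta^{|\gamma|}+O(1/\log n).\tag{6}$$
After decreasing $b$, the error is $O(n^{-b})$ for $\eta\ge n^{-1/2}$.

### 4.1. Repairing a graph

We also need the counting bound of Backhausz and Szegedy [4]. A *random star* consists of a uniform vertex $v_0$ and its neighbours $v_1,\dots,v_z$ in random order. For a vertex colouring $\sigma$, let $\mu_\sigma$ be the law of the colours on a random star. Write $\mu^e$ for the marginal on $(v_0,v_1)$ and $\mathsf H$ for Shannon entropy, and put $F(\mu)=\mathsf H(\mu)-\frac z2\mathsf H(\mu^e)$. The required property is:

(C) *For each $\mu$, at most $\exp(nF(\mu)+n^{1/2})$ colourings with $\lfloor n^{1/(4z)}\rfloor$ colours have $\mu_\sigma=\mu$.*

Call $G$ *$T$-tame* if it satisfies (C) and differs in at most $T$ edges from a good graph $G'$ on the same vertices.

**Lemma 8.** *For every $D$ there is $T$ such that $G$ is $T$-tame with probability $1-O(n^{-D})$.*

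*Proof.* We compute expectations in the pairing model, which is simple with probability bounded below [14].

*Property (C).* There are at most $n^{1/3}$ colour patterns on a star, and hence $\exp(O(n^{1/3}\log n))$ empirical laws. Assign an ordered pattern to each vertex. By concavity of entropy, each empirical law with symmetrization $\mu$ arises from at most $e^{n\mathsf H(\mu)}$ assignments. By Stirling's formula, the pairing is consistent with such an assignment with probability at most $\exp(-\frac{nz}2\mathsf H(\mu^e)+O(n^{1/3}\log n))$. Markov's inequality shows that (C) fails with probability $O(e^{-\sqrt n/2})$.

*Small defects.* Let $U$ be the union of all defects in $G$ with positive excess and at most $30R$ edges. Add them one at a time. Each one not already contained in the union raises its excess by at least $1$.

Thus, if $\chi(U)\ge j$, some subgraph has at most $j$ components, at most $30jR$ edges and excess at least $j$. Deleting edges outside a spanning forest makes the excess exactly $j$. The result is a forest with at most $2j$ additional edges. The expected number of such subgraphs is at most $C^{jR}(30jR)^{4j+1}n^{-j}$, with $C=C(z)$. This is $O(n^{-j/2})$ because $\mathfrak c$ is small.

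Take $j\ge2D$. We may now assume $\chi(U)<j$. Every component of $U$ has positive excess, so $U$ becomes a forest after deleting a set $E_0$ of fewer than $2j$ edges. In particular $U$ has at most $4^j$ cycles.

*Short cycles.* Cycles of length at most $11R$ that are not contained in $U$ are pairwise disjoint. For $\ell\le11R$ and fixed $t$, the expected number of $t$-tuples of disjoint cycles of length at most $\ell$ is $O(q^{\ell t})$. Taking $t$ large, we may assume that $G$ has at most $q^\ell n^{\mathfrak c/8}$ cycles of length at most $\ell$, for each such $\ell$. Then all but $o(n)$ balls of radius $5R$ are trees.

*Switching.* For each $uv\in E_0$, choose an edge $u'v'$ such that the ball of radius $5R$ about $u'$ is a tree. Choose these balls disjoint from each other and from the endpoints of $E_0$. Replace $uv,u'v'$ by $uu',vv'$, and call the result $G'$.

A connected subgraph of $G'$ that has at most $4R+2$ edges and uses a new edge has a leaf in one of these balls. So every defect of this size in $G'$ lies in $G-E_0$, and is a cycle of $G$. A ball of radius $R$ with two cycles would contain a defect of this size with positive excess, so there is no such ball. Moreover, only $O(Rq^{3R}n^{\mathfrak c/8})=o(n^{\mathfrak c})$ balls of radius $R$ contain a cycle. Hence $G'\in\overline\Omega$.

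The graphs $G$ and $G'$ differ in at most $T=8j$ edges, so each $G'$ arises from at most $n^{2T}$ graphs $G$. By Theorem 7 with exponent $D+2T$, the graph $G'$ is good except with probability $O(n^{-D})$. ∎

### 4.2. Eigenvectors near the repair

This subsection is deterministic, and constants may depend on $T$. For a $T$-tame graph fix $G'$, with adjacency matrix $A'$. Let $W=A-A'$, and let $S$ be the set of endpoints of the edges in which the graphs differ. For a unit eigenvector $x$ of $G$, put $a(x)=\sum_{v\in S}x_v^2$.

With $\mathcal R=(\lambda+i\eta_0-A')^{-1}$, we have $x=\mathcal RWx+i\eta_0\mathcal Rx$. Cauchy–Schwarz and the identity $\eta_0\sum_u|\mathcal R_{vu}|^2=|\operatorname{Im}\mathcal R_{vv}|$ give
$$x_v=(\mathcal RWx)_v+O(\sqrt{\eta_0}).\tag{7}$$
Distances to $S$ are the same in $G$ and $G'$, so (6) implies
$$x_v^2\le C\big(q^{-d(v,S)}+o(1)\big)a(x)+C\eta_0.\tag{8}$$

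Every sequence of $T$-tame graphs with $n\to\infty$ has a subsequence along which the neighbourhoods of $S$, of each fixed radius, stabilize in both $G$ and $G'$. This gives limit graphs $X$ and $X'$ on a common vertex set. Each component of $X'$ has at most one cycle. Hence $X$ has finitely many components, each a regular tree or the tree extension of a defect. These *limit defects* are subgraphs of $G$ for large $n$. Conversely, a fixed defect of positive excess that lies in every $G$ must meet $S$, so it lies in a limit defect.

**Lemma 9.** *Along such a sequence, let $x$ be real unit eigenvectors with $a(x)/\eta_0\to\infty$. Then a subsequence of $x/\sqrt{a(x)}$ converges pointwise to a nonzero solution $\phi$ of the eigenvalue equation on $X$. It vanishes on the tree components and is outgoing on the others.*

*Proof.* By (8) the vectors $x/\sqrt{a(x)}$ are uniformly bounded. We may assume that they converge pointwise and that the eigenvalues converge to some $\lambda$. The limit has $\sum_S\phi^2=1$. By (6) and (7),
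$$\phi(v)=\frac{\zeta}{1-\zeta^2}\sum_{u\in S}(W\phi)(u)\sum_{\gamma:u\to v\text{ in }X'}\zeta^{|\gamma|}.$$
For $v$ outside a finite set, the walks to $v$ are exactly the walks to $v^-$ extended by one step. So (1) holds outside a finite set.

If (1) holds at all children of $v$, then $\lambda\phi(v)=\phi(v^-)+q\zeta\phi(v)$, which is (1) at $v$. The relation therefore propagates inward to the defect. On a tree component it propagates to any chosen root $o$, and gives $(\lambda-z\zeta)\phi(o)=0$. Since $\lambda-z\zeta=\zeta^{-1}-\zeta\ne0$, the solution vanishes there. ∎

Call $x$ *trapped* if $a(x)>\eta_0\log n$, and put
$$\Psi_k=\sum_{x\in\mathcal E\text{ trapped}}\|x\|_4^{4k}.$$
By (8), an untrapped eigenvector has $n\|x\|_\infty^2\le(\log n)^{303}$. For these vectors we use the following estimate, proved in Appendix A by the method of [4, 6].

**Proposition 10.** *There is $c=c(z)>0$ such that the following holds for fixed $T$ and large $n$. Let $x$ be a real unit eigenvector of a $T$-tame graph, with $|\lambda|\le2\sqrt q-e^{-\sqrt{\log n}}$ and $n\|x\|_\infty^2\le(\log n)^{303}$. Then $|\mathrm{IPR}(x)-3|\le n^{-c}$.*

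Let $\Phi_k^{\rm out}(H)$ be the part of $\Phi_k(H)$ that comes from bound states outside the band.

**Lemma 11.** *Fix $T$ and $k\ge1$. The following hold uniformly over $T$-tame graphs and their eigenbases.*

(a) *We have $\Psi_k=O(1)$ and*
$$m_k=3^k+o(1)+\frac{n^k}{n-1}\Psi_k.\tag{9}$$

(b) *There is $M$ such that, for $n\ge M$, no eigenvector is trapped unless $G$ contains a defect with at most $M$ vertices and $\rho\ge\sqrt q$.*

(c) *Let $1\le\chi(H)\le\tau$ and $\delta>0$. There is $M'$ with the following property. Suppose that $n\ge M'$, that $H\subset G$, and that no subgraph of $G$ with at most $M'$ vertices has excess greater than $\chi(H)$. Then*
$$\Phi_k^{\rm out}(H)-\delta\le\Psi_k\le\Phi_k(H)+\delta .$$
*If $\mathcal E$ contains the twin vector of $\widehat H$, when there is one, then also $\Psi_k\ge\Phi_k(H)-\delta$.*

*Proof.* (a) Orthonormality gives $\sum_{x\in\mathcal E}a(x)\le2T$, so $o(n)$ vectors are trapped. For these, (8) gives $\|x\|_4^{4k}\le\|x\|_\infty^2\le Ca(x)$. Hence $\Psi_k=O(1)$.

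By (L2) and interlacing, only $O(ne^{-\sqrt{\log n}})$ eigenvalues fall outside the range of Proposition 10. The untrapped vectors among them have IPR at most $(\log n)^{303}$, so they contribute $o(1)$ to $m_k$. Proposition 10 applies to all other untrapped vectors.

(b) Otherwise, take counterexamples with $M\to\infty$. Lemmas 9 and 1(a) give a limit defect with $\rho\ge\sqrt q$. It lies in $G$ for large $n$, a contradiction.

(c) It suffices to consider a convergent sequence of graphs with $M'\to\infty$. One limit defect is $H$, and all the others are cycles. So the only square-summable eigenvectors of $X$ are multiples of the bound states of $\widehat H$.

For trapped $x$ and fixed $\ell$, (8) gives
$$\sum_{d(v,S)\le\ell}x_v^4\le C_\ell\,a(x)^2,\qquad\sum_{d(v,S)>\ell}x_v^4\le C\big(q^{-\ell}+o(1)\big)a(x).\tag{10}$$
List the trapped vectors as $x_1,x_2,\dots$ in decreasing order of $a$, padding the list with zeros. Since $a(x_j)\le2T/j$, the indices $j>J$ contribute at most $C_\ell/J+Cq^{-\ell}+o(1)$ to $\Psi_k$. This is small if first $\ell$ and then $J$ is taken large.

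Along a subsequence, each $x_j$ converges pointwise to zero or to a multiple $t_j\phi$ of a bound state. By (10) its $\ell^4$ norm converges too. Bessel's inequality passes to the limit, so $\sum t_j^2\le1$ over the indices belonging to one $\phi$. Hence $\limsup\Psi_k\le\Phi_k(H)$.

Now let $\phi$ be a bound state outside the band. Its truncations, projected onto $\wp^\perp$, are approximate eigenvectors of $G$. So $\mathcal E$ contains a vector $x$ whose eigenvalue $\lambda$ tends to that of $\phi$. On $\wp^\perp$ we have $x=(\lambda-A')^{-1}Wx$. By (L2), this inverse can be approximated in norm, to any fixed accuracy, by a polynomial in $A'$ of bounded degree.

Thus no mass of $x$ escapes from the neighbourhoods of $S$. Every limit of $x$ is a unit vector, and it equals $\pm\phi$ by Lemma 3(b). In particular $x$ is trapped, and it contributes $\|\phi\|_4^{4k}+o(1)$. Finally, a twin vector of $\widehat H$ is an exact eigenvector of $G$, and it contributes its full share when it belongs to $\mathcal E$. ∎

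### 4.3. Evaluation of the moments

A fixed graph of excess $\chi$ occurs in $G$ with probability $O(n^{-\chi})$. For a defect of positive excess,
$$\mathbb P(H\subset G)=(\omega(H)+o(1))\,n^{-\chi(H)}.\tag{11}$$
Indeed, the right side is the expected number of copies in the pairing model, and conditioning on a copy does not change the limiting probability of simplicity [14]. Two distinct copies have a union of larger excess, so the second factorial moment is of lower order.

*Proof of Theorem 4.* Apply Lemma 8 with $D>k+\tau$, and set $\Psi_k=0$ on graphs that are not tame. Since $m_k\le n^k$, (9) gives
$$\langle m_k\rangle=3^k+o(1)+(1+o(1))\,n^{k-1}\langle\Psi_k\rangle.\tag{12}$$

Let $j$ be the least excess of a defect with $\rho\ge\sqrt q$. By Lemma 3(c), $j\ge1$ and $j\in\{\tau-1,\tau\}$. Let $\mathcal F$ be the set of such defects of excess $j$ with at most $M$ vertices, where $M$ comes from Lemma 11(b).

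For any fixed $M'\ge2M$, except with probability $O(n^{-j-1})$, no subgraph with at most $M'$ vertices has excess greater than $j$. In that case $G$ contains at most one member of $\mathcal F$, and $\Psi_k=0$ if it contains none. Lemma 11(c) and (11) give
$$\langle\Psi_k\rangle\le\Big(\sum_{H\in\mathcal F}\omega(H)\Phi_k(H)+o(1)\Big)n^{-j}.\tag{13}$$
If $j=\tau-1$, the sum vanishes by Lemma 3(b). So $\langle\Psi_k\rangle=o(n^{1-\tau})$ in both cases, and (12) proves (i) for $k\le\tau$.

For $k>\tau$, choose $H$ attaining the minimum in (3). Then $\Phi_k^{\rm out}(H)>0$. Lemma 11(c) and (11) give $\langle\Psi_k\rangle\ge c'n^{-\tau}$ for some $c'>0$, whatever the bases. This completes (i).

If $q$ is not a square, then $j=\tau$. We can enlarge $M$ so that the sum in (13) is $C_{z,k}$. For bases containing the twin vector, the last part of Lemma 11(c) gives the matching lower bound in (13). Maximizing $m_k$ cannot lower its value, and the upper bound holds for all bases. This proves (ii). ∎

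*Proof of Corollary 5.* On tame graphs, $m_1=3+\Psi_1+o(1)$ is bounded, and $\langle\Psi_1\rangle\to0$. Taking $D>2$ gives $\langle m_1^2\rangle\to9$. Lemma 3(a) gives $\tau_3=1$ and $\tau_z\ge2$ for $z\ge4$. Now apply Theorem 4 with $k=2$, together with (B.2). ∎

*Proof of Theorem 6.* By Lemma 8 we may assume that $G$ is $T$-tame. Suppose that no $M$ gives the first bound in (5) for all large $n$. Take counterexamples with $M,n\to\infty$. By (8), $a(x)/\eta_0\to\infty$, so Lemma 9 gives a real outgoing solution $\phi\ne0$ with $\lambda\in I$.

Since $\zeta(\lambda)$ is not real, (1) forces $\phi$ to vanish outside the limit defects. It is therefore an exact eigenvector of $G$, of bounded support, for large $n$. But $\langle x,\phi\rangle/\sqrt{a(x)}\to\|\phi\|_2^2>0$, contrary to orthogonality. This proves the first bound, and Proposition 10 gives the second.

By Lemma 1(c), an eigenvector whose support has size between $3$ and $M$ requires a bounded subgraph of excess greater than $z-2$. This has probability $O(n^{1-z})$. Up to that error, (5) fails for some eigenvector exactly when $G$ has twins. Finally,
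$$\omega(K_{2,z})+\omega(K_{1,1,q})=\frac{z!}2\Big(\frac qz\Big)^z+\frac{z!}2\Big(\frac qz\Big)^q=\pi_z,$$
and both subgraphs occur together with probability $O(n^{1-z})$. ∎

## 5. Comparison With Exact Diagonalization Results

### 5.1. First IPR moment

Since $\tau_z\ge1$, Theorem 4 proves the limit $\langle m_1\rangle\to3$ observed in [1], for every degree and with all modes included.

A bound state $\phi$ shifts the mean IPR of its graph by $\|\phi\|_4^4$, which does not decrease with $n$. For cubic graphs, three defects do so at leading order. The table follows from Lemma 11 and Appendix B, with bases as in Theorem 4(ii).

| Defect | Asymptotic probability | Conditional limit of $m_1$, in probability |
|---|---|---|
| $K_{2,3}$ | $8/(9n)$ | $7/2$ |
| diamond, $K_{1,1,2}$ | $4/(3n)$ | $7/2+\beta_1$ |
| house (a triangle and a square sharing an edge) | $16/(3n)$ | $3+\beta_2$ |

### 5.2. Second IPR moment

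By Lemma 11, $m_k\to3^k$ in probability for every $k$. So the IPR variance of a typical cubic graph tends to zero, while its ensemble mean tends to $0.5585\ldots$. Twins supply $5/9$ of this value. They occur with probability about $20/(9n)$, and then contribute about $n/4$.

This suggests a reading of the erratic data in [1], although our theorems give no error bounds at finite $n$. A sample should approach the ensemble variance only when it contains many more than $n$ graphs. For example, the asymptotic formula gives probability about $e^{-4/9}\approx0.64$ that $1000$ cubic graphs on $5000$ vertices contain no twins at all.

### 5.3. The responsible eigenvectors

Twin vectors have Laplacian eigenvalues $z$ and $z+1$, where [1] reports two spikes. At $n=16$ our twin probability is about $14\%$, and [1] finds nearly $15\%$. This agreement is only indicative, since that count is over isomorphism classes.

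For large degree, twins are not the leading mechanism. Their excess is $z-2$, whereas a clique on about $\sqrt z$ vertices binds a state at excess about $z/2$. Already $\tau_6=3$ is smaller than $z-2=4$. Whenever $\tau_z<z-2$, the bound states of least excess lie outside the band and have exponential tails.

## 6. Discussion

For each fixed degree, the sphere predicts exactly $\tau_z$ integer moments of the IPR. Beyond that order, bounded subgraphs change the ensemble average. Within a compact interval inside the band, delocalization can fail at any polynomial order in probability only through an eigenvector of bounded support.

Two points remain open. First, when $z-1=m^2$ we determine the threshold but not the asymptotics beyond it. The clique $K_{m+2}$ then has excess $\tau_z-1$ and carries a resonance exactly at the band edge. We bound its contribution only by $o(n^{k-\tau_z})$.

Second, we do not exclude that a twin vector shares its eigenvalue with delocalized vectors. This is why Theorem 4(ii) specifies a basis. The threshold in Theorem 4(i) does not depend on that choice.

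## Appendix A. Fourth Moments of Delocalized Modes

We prove Proposition 10. The entropy method is due to Backhausz and Szegedy [4]. Its quantitative form, with resolvent noise and a Hermite expansion, is due to He, Huang and Wang [6]. We give the argument because we need it for tame graphs and for eigenvalues approaching the band edge.

Write $(u_0,\dots,u_z)$ for the values on a star, and put $r=u_1+\dots+u_z-\lambda u_0$. The change of coordinates to $(u_0,\dots,u_q,r)$ has Jacobian one. Let $\xi$ be the restriction of $\sqrt n\,x$ to a random star. It has $r=0$, mean zero and covariance
$$\Gamma_{ii}=1,\qquad\Gamma_{0i}=\frac\lambda z,\qquad\Gamma_{ij}=\frac{\lambda^2-z}{zq}\qquad(1\le i\ne j\le z),$$
with $\Gamma_{00}=1$. On $(u_0,\dots,u_q)$ this covariance is uniformly nondegenerate. Let $Z$ be an independent centred Gaussian vector with covariance $\Gamma$.

Put $\eta=n^{-\delta}$ and $\epsilon=\eta^{1/40}$, where $\delta>0$ is small in terms of $b$ and $z$. Let $s$ be $\pi$ times the Kesten–McKay density at $\lambda$, so that $n^{-o(1)}\le s\le C$.

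### A.1. Adding noise

Let $g$ be a centred Gaussian vector on the vertices, with covariance
$$\Sigma=\frac{\eta}{(A-\lambda)^2+\eta^2}=-\operatorname{Im}(w-A)^{-1},\qquad w=\lambda+i\eta,$$
and put $y=g+\epsilon\sqrt{sn}\,x$.

The resolvents of $G$ and $G'$ differ by $O(\eta^{-2})$ in Hilbert–Schmidt norm. By (6), on all but $O(n^{1/2})$ stars the resolvent of $G$ is within $O(n^{-b})$ of that of the regular tree. The function $\zeta$ is Hölder continuous with exponent $1/2$, so on these stars $g$ has covariance $s\Gamma+O(\sqrt\eta)$. We also have the identities
$$(A-\lambda)^2\Sigma=\eta-\eta^2\Sigma,\qquad(A-\lambda)\Sigma=-\eta\operatorname{Re}(w-A)^{-1}.$$
On these stars, $r$ therefore has variance $\eta+O(\eta^2)$ and covariance $O(\eta)$ with each $u_i$.

Let $\nu$ be the law under which $(u_0,\dots,u_q)$ is distributed as the corresponding coordinates of $\sqrt s(Z+\epsilon\xi)$, and $r$ is an independent $N(0,\eta)$ variable. Comparing Gaussian covariances shows that the law of $y$ on a random star is within $\eta^{1/2}n^{o(1)}$ of $\nu$ in total variation.

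### A.2. The entropy inequality

Colour the vertices by $\sigma(v)=\lfloor y_v/\eta\rfloor$. With probability $1-O(1/n)$ all $|y_v|\le1/\eta$, and then the colours lie in a fixed set of size $O(\eta^{-2})$.

We have $\Sigma\ge\eta/C$ and $n^{-2}\sum_{u,v}\Sigma_{uv}^2\le1/(n\eta^2)$. For jointly Gaussian vectors, the maximal correlation is attained by linear functions. Averaging over pairs of stars, each pattern frequency in $\mu_\sigma$ therefore has variance $O(n^{-1/2}\eta^{-2})$. For small $\delta$, it follows that there is an event $\mathcal A$ of probability $1-O(n^{-1/10})$ on which the colours are bounded as above and $\mu_\sigma$ is within $n^{-1/10}$ of its mean in total variation.

Suppose two laws on a lattice of fixed dimension have second moments at most $n$ and total variation distance at most $t$, where $t\ge1/n$. A maximal coupling shows that their entropies differ by $O(t\log n)$. On $\mathcal A$ we thus have $F(\mu_\sigma)\le F([\nu])+\eta^{1/2}n^{o(1)}$, where $[\nu]$ is the discretization of $\nu$.

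Property (C) bounds the number of colourings possible on $\mathcal A$. By the second moment bound, the complement of $\mathcal A$ contributes $O(n^{9/10}\log n)$ to $\mathsf H(\sigma)$. Hence
$$\mathsf H(\sigma)/n\le F([\nu])+\eta^{1/2}n^{o(1)}.$$

Write $h$ for differential entropy. Discretizing a density on $\mathbb R^m$ at mesh $\eta$ gives entropy at least $h-m\log\eta$. By the logarithmic Sobolev inequality on a cube, the surplus is at most $C\eta^2$ times the Fisher information. For $\nu$, a Gaussian convolution, that information is $O(1/\eta)$. The terms in $\log\eta$ cancel, leaving
$$h(y)/n\le h(\nu)-\tfrac z2h(\nu^e)+\eta^{1/3}.\tag{A.1}$$

The left side equals $\frac12\log(2\pi e\eta)-\frac1n\log|\det(w-A)|$. The logarithmic potential of the Kesten–McKay law is $-\log|\zeta|-\frac{z-2}2\log|1-\zeta^2|$ (see the proof of [6, Lemma 2.3]). By (L2) and interlacing, the left side of (A.1) is, up to $O(\sqrt\eta)$,
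$$\tfrac12\log(2\pi e\eta)-\tfrac q2\log q+\tfrac{z-2}4\log(z^2-\lambda^2).\tag{A.2}$$

The determinants of $\Gamma$ on $(u_0,\dots,u_q)$ and on $(u_0,u_1)$ are $(1-\lambda^2/z^2)^qz^{q-1}q^{-q}$ and $1-\lambda^2/z^2$. So (A.2) is exactly the value that $h(\nu)-\frac z2h(\nu^e)$ would take if $\xi$ were Gaussian. The scale factor $s(1+\epsilon^2)$ cancels.

Let $\mathcal D$ be the relative entropy of $Z+\epsilon\xi$ with respect to the Gaussian of the same covariance. Let $\mathcal D_e$ be the same quantity for its first two coordinates. We have shown that
$$\mathcal D-\tfrac z2\mathcal D_e\le2\eta^{1/3}.\tag{A.3}$$

### A.3. The fourth cumulant

Let $\mathcal V$ be the space of complex linear forms on $\{r=0\}$, with the Hermitian product given by $\Gamma$. Let $\mathcal V_e$ be the span of $u_0,u_1$. Regard the cumulants $\kappa_m$ of $\xi$ as symmetric multilinear forms on $\mathcal V$. Write $\|\cdot\|$ and $\|\cdot\|_e$ for Hilbert–Schmidt norms on $\mathcal V$ and $\mathcal V_e$.

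Put $\theta=\epsilon/\sqrt{1+\epsilon^2}$. By Mehler's formula, the density of $\theta\xi+\sqrt{1-\theta^2}Z$ relative to $Z$ is $f=1+\sum_{m\ge3}\theta^mf_m$, with $f_m$ in the $m$th Hermite chaos. For $m=3,4$ we have $\|f_m\|_2^2=\|\kappa_m\|^2/m!$. For every $m$ we have $\|f_m\|_2\le(C\Lambda)^m$, where $\Lambda=(\log n)^{152}$ bounds the entries of $\xi$.

Hypercontractivity gives $\|f-1\|_3\le\theta^3n^{o(1)}$. Expanding $f\log f$ to second order yields
$$\mathcal D=\frac{\theta^6}{12}\|\kappa_3\|^2+\frac{\theta^8}{48}\|\kappa_4\|^2+O(\theta^9n^{o(1)}),$$
and likewise for $\mathcal D_e$. With $Q_m=\|\kappa_m\|^2-\frac z2\|\kappa_m\|_e^2$, (A.3) becomes
$$4Q_3+\theta^2Q_4\le\theta^3n^{o(1)}.\tag{A.4}$$

Let $N^{-2}=(z^2-\lambda^2)/(zq)$ and $\zeta=\zeta(\lambda)$. Using $|\zeta|^2=1/q$ and $2\operatorname{Re}\zeta=\lambda/q$, one checks that the forms $\alpha_i=N(u_i-\zeta u_0)$, $1\le i\le z$, are an orthonormal basis of $\mathcal V$. Moreover,
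$$\alpha':=N(u_0-\zeta u_1)=\zeta(\alpha_2+\dots+\alpha_z).$$
Thus $\alpha_1,\alpha'$ is an orthonormal basis of $\mathcal V_e$. Reversing the edge exchanges these two forms and preserves their joint law. Together with the symmetry among neighbours, this gives
$$Q_m=z\big(\|\kappa_m(\alpha_1,\cdot)\|^2-\|\kappa_m(\alpha_1,\cdot)\|_e^2\big)\ge0.\tag{A.5}$$
Hence $Q_4\le\theta n^{o(1)}$, by (A.4).

Write $\approx$ for equality up to $O(\sqrt{Q_4})$, and put $\kappa_{ijkl}=\kappa_4(\alpha_i,\alpha_j,\alpha_k,\alpha_l)$. For $i,j\ne1$, the form $\alpha_i-\alpha_j$ is orthogonal to $\mathcal V_e$. So (A.5) gives $\kappa_{1ikl}\approx\kappa_{1jkl}$. In particular $\kappa_{1222}\approx\kappa_{1223}$ and $\kappa_{1122}\approx\kappa_{1123}$, and $\kappa_{1234}\approx\kappa_{1233}$ if $z\ge4$. By symmetry, every entry whose indices are not all equal is $\approx t:=\kappa_{1123}$.

Edge reversal gives
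$$q\zeta\,t\approx\kappa_4(\alpha_1,\alpha_1,\alpha_1,\alpha')=\kappa_4(\alpha',\alpha',\alpha',\alpha_1)\approx(q\zeta)^3t .$$
Since $|q\zeta|=\sqrt q>1$, we get $t\approx0$. Reversal also gives $\kappa_{1111}=\kappa_4(\alpha',\alpha',\alpha',\alpha')\approx q\zeta^4\kappa_{1111}$, and $|q\zeta^4|=1/q$. So all entries are $\approx0$. As $u_0$ is a unit vector of $\mathcal V$,
$$|\mathrm{IPR}(x)-3|=|\kappa_4(u_0,u_0,u_0,u_0)|\le\theta^{1/2}n^{o(1)}.$$
This proves Proposition 10 with $c=\delta/100$. ∎

## Appendix B. Evaluation of the Defect Sums

Suppose $H$ consists of two vertices joined by disjoint paths of lengths $\ell_i$. Put $t=1/\rho$. The positive null vector of $\Delta_H(t)$ equals $1$ at both ends, and equals $(t^j+t^{\ell_i-j})/(1+t^{\ell_i})$ at position $j$ of the $i$th path. The equation at the ends reads
$$\sum_i\frac1{1+\rho^{\ell_i}}=1.\tag{B.1}$$
For $K_{1,1,q}$, the left side exceeds $1$ at $\sqrt q$. Hence $\rho(K_{1,1,q})>\sqrt q$.

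### B.1. Small degrees

Lemma 3(a) gives $\tau_3=1$, $\tau_4=2$, $\tau_5=3$, $\tau_6\ge3$ and $\tau_7\ge4$. Since $\Delta_H(0)=1$, a negative direction of $\Delta_H(q^{-1/2})$ implies $\rho(H)>\sqrt q$.

For $z=6$, take $K_4$ with a new vertex joined to two of its vertices. For $z=7$, take $K_5$ minus an edge. Restrict $q\Delta_H(q^{-1/2})$ to functions of the degree, and eliminate the vertices of degree below $4$. The Schur complements are
$$8-\sqrt5-\frac{20}{7-\sqrt5}-\frac53<0,\qquad9-2\sqrt6-\frac92<0 .$$
Thus $\tau_6=3$ and $\tau_7=4$.

### B.2. Cubic graphs

For $z=3$, a defect of excess $1$ has one of two shapes. The first is two cycles of lengths $\ell_1,\ell_2\ge3$ joined by a path of length $\ell\ge1$. Then $\rho^{2\ell}(\rho^{\ell_1}-1)(\rho^{\ell_2}-1)=4$, which forces $\rho<\sqrt2$.

The second is two vertices joined by three paths. By (B.1), $\rho\ge\sqrt2$ only for the lengths $(2,2,2)$, $(1,2,2)$ and $(1,2,3)$. These are $K_{2,3}$, the diamond and the house, with weights $\omega=8/9$, $4/3$ and $16/3$. The first two have one twin vector each. The first has $\rho=\sqrt2$, so it has no other bound state.

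For three paths,
$$\det(1-tB_H)=(1-e_2-2e_3)(1-e_2+2e_3),$$
where $e_j$ is the $j$th elementary symmetric function of the $t^{\ell_i}$. Consider the diamond and the house. For $-2^{-1/2}<t\le0$ we have $1-e_2\ge3/4>2|e_3|$, so there is no root. For $0<t<1$ the second factor is positive and the first is decreasing. Each of the two graphs therefore has exactly one bound state outside the band, with $\zeta=t$ given by
$$t_1^2+2t_1^3=1,\quad t_1\approx0.657298;\qquad t_2^3+t_2^4+t_2^5+2t_2^6=1,\quad t_2\approx0.702220 .$$

Normalize this state to equal $1$ at the two vertices of degree $3$. On the interior of a path of length $2$ or $3$, its value is $y_2=2t/(1+t^2)$ or $y_3=(t+t^2)/(1+t^3)$. Summing over the attached trees gives
$$\|\phi\|_p^p=2+\frac{1-t^p}{1-2t^p}\times\begin{cases}2y_2^p&\text{(diamond, }t=t_1),\\ y_2^p+2y_3^p&\text{(house, }t=t_2).\end{cases}$$
Let $\beta_1$ and $\beta_2$ be the respective values of $\|\phi\|_4^4/\|\phi\|_2^4$. Numerically, $\beta_1\approx0.047001$ and $\beta_2\approx0.000581$. We conclude that
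$$C_{3,k}=\frac{20}9\,2^{-k}+\frac43\beta_1^k+\frac{16}3\beta_2^k.\tag{B.2}$$
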